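# A Sharp Radius Condition for the Convergence of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the perturbation radii $\rho_k$ of Sharpness-Aware Minimization (SAM) must decay for its iterates to converge on nonconvex problems. The theorem of Khanh, Luong, Mordukhovich and Tran (2024) requires $\sum t_k\rho_k<\infty$, where $t_k$ are the stepsizes, together with a tail condition and a sign condition on the function values. For nonincreasing radii and tame objectives, which include the analytic and the semialgebraic ones, we replace these requirements by $\sum t_k\rho_k^2<\infty$. The result allows arbitrary perturbation directions, so it covers RSAM, VaSSO and F-SAM. The condition is necessary for this class of methods and, for regular schedules, for SAM itself. For a small constant radius $\rho$, we show that the function values end within $O(\rho^2)$ of a critical value, whatever the Łojasiewicz exponent is.

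## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\ \text{ over } x\in\mathbb R^n, \tag{1}$$

where $f$ has an $L$-Lipschitz gradient and may be nonconvex. The methods of interest have the form

$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{d^k}{\|d^k\|}\Big),\qquad d^k\ne0. \tag{2}$$

The choice $d^k=\nabla f(x^k)$ gives SAM (Foret et al., 2021). Other choices give RSAM (Liu et al., 2022), VaSSO (Li and Giannakis, 2023) and F-SAM (Li et al., 2024). We ask when the whole sequence $\{x^k\}$ converges to a stationary point.

### 1.1 The cost of treating the perturbation as a gradient error

Scheme (2) is gradient descent with an absolute error of size at most $\varepsilon_k=L\rho_k$. Two convergence results follow from this observation.

(i) Khanh et al. (2024, Theorem 3.3 and Corollary 3.5) assume $t_k\downarrow0$, $\sum t_k=\infty$, $\sum t_k\varepsilon_k<\infty$ and $\limsup\varepsilon_k<2$. They prove convergence to an accumulation point $\bar x$ at which $f$ has the Kurdyka–Łojasiewicz (KL) property. The desingularizing function $\varphi$ must satisfy a quasi-additivity assumption, and in addition

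$$\sum_{k}\frac{t_k}{\varphi'\big(\sum_{i\ge k}t_i\varepsilon_i\big)}<\infty,\qquad f(x^k)>f(\bar x)\ \text{ for all large }k. \tag{3}$$

(ii) The framework of Qiu et al. (2024, Theorem 1), applied to (2), gives convergence under the Łojasiewicz inequality if

$$\sum_k t_k\Big(\sum_{i\ge k}t_i\rho_i^2\Big)^\mu<\infty\quad\text{for some }\mu\in(0,1). \tag{4}$$

An argument that uses only the size of the error cannot go beyond $\sum t_k\rho_k<\infty$, because nonsummable errors can prevent convergence even when $f=0$. In (2), however, the gradient is exact and only its argument is perturbed. Near a nondegenerate manifold of minimizers, such a perturbation causes a drift of order $t_k\rho_k^2$ per step (Bartlett et al., 2023; Wen et al., 2023). We show that this quantity governs convergence without any nondegeneracy assumption.

### 1.2 Our Contributions

**Convergence with vanishing radii.** Theorem 3.2 treats gradient descent with errors both in the gradient and in its argument. On tame functions it contains result (i), and it needs neither part of (3) nor $t_k\to0$. For nonincreasing radii it gives the necessary and sufficient condition in Table 1.

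| Result | Class of functions | Condition | $t_k=k^{-\alpha}$, $\rho_k=k^{-\beta}$, $0<\alpha<1$ |
|---|---|---|---|
| Khanh et al. (2024) | KL | $\sum t_k\rho_k<\infty$ and (3) | requires $\beta>1-\alpha$ |
| Qiu et al. (2024) | Łojasiewicz | (4) | $\beta>1-\alpha$ |
| Corollary 3.3 | tame | $\sum t_k\rho_k^2<\infty$ | exactly $\beta>(1-\alpha)/2$ |

*Table 1: Conditions for the convergence of the iterates of (2).*

**Sharpness.** Examples 3.1 and 3.4 show that the condition cannot be weakened, the second for SAM itself. Example 3.5 shows that tameness cannot be replaced by the KL property.

**Function values with a constant radius.** Theorem 3.6 places the limiting function values of a bounded run within $O(\rho^2)$ of a single critical value.

### 1.3 Importance of Our Work

Radii are usually kept constant in practice, so the slowest admissible decay is the relevant one. With a constant stepsize, the threshold moves from $\rho_k=k^{-1}$ to $\rho_k=k^{-1/2}$. In the new range the iterates may have infinite length, so the usual KL argument, which bounds their length, does not apply.

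### 1.4 Related Works

**Theoretical understanding of SAM.** Dai et al. (2023) and Si and Yun (2023) bound the limiting function gap by $O(\rho^2)$ for strongly convex functions. For nonconvex functions, Si and Yun (2023) and Adly and Le (2026) quantify the floor on the gradient norm. Bolte et al. (2024) treat persistent additive errors on semialgebraic functions, with exponents that depend on the function.

**Stratifications in optimization.** Lipschitz stratifications are due to Mostowski (1985), Parusiński (1988, 1994) and Nguyen and Valette (2016). Lai and Song (2025) and Chzhen and Schechtman (2026) used them to prove convergence of bounded subgradient sequences with stepsizes of order $1/k$. We take from these two papers the idea of following the iterates from one stratum to another. They measure closeness to a stratum by Euclidean distance. We use a pseudometric built from $f$, which gives a descent inequality whose error does not grow with the number of iterations.

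## 2 Preliminaries

We write $f\in\mathcal C^{1,L}$ if $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. We fix a polynomially bounded o-minimal structure on the real field (van den Dries and Miller, 1996), and "definable" refers to it.

**Definition 2.1.** The function $f$ is *tame at* $\bar x$ if its restriction to some closed ball centered at $\bar x$ is definable. It is *tame* if it is tame at every point.

For the structure of globally subanalytic sets, all real analytic functions and all semialgebraic functions are tame. We use cell decomposition, definable choice, the inequality $\dim(\bar A\setminus A)<\dim A$, and the following published results.

**(F1)** (Miller, 1994.) A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $cs^\alpha$ as $s\downarrow0$, for some $c\neq0$ and $\alpha\in\mathbb R$.

**(F2)** (Kurdyka and Parusiński, 2006.) A bounded definable set has a finite partition into definable sets $H$ with two properties. In suitable orthonormal coordinates, $H$ is the graph of a $\mathcal C^1$ map with bounded derivative over an open subset of $\mathbb R^{\dim H}$. Any $x,x'\in H$ are joined in $H$ by a curve of length at most $C\|x-x'\|$.

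**(F3)** (Kurdyka, 1998.) Let $\phi$ be a definable $\mathcal C^1$ function on a bounded open set, and let $b\in\mathbb R$. There are $c,\delta>0$ and $q\in(0,1)$ such that $\|\nabla\phi\|\ge c|\phi-b|^q$ wherever $|\phi-b|<\delta$.

**(F4)** (Parusiński, 1988, 1994; Nguyen and Valette, 2016.) A compact definable set $Q$ has a *Lipschitz stratification* compatible with any finite family of definable subsets. This is a finite partition into definable $\mathcal C^1$ manifolds, called strata, with the following properties.

- Each set of the family is a union of strata.
- The union $Q_i$ of the strata of dimension at most $i$ is closed, and $Q_i\setminus Q_{i-1}$ is empty or an $i$-dimensional submanifold.
- Call a vector field $\xi$ *tangent* if $\xi(x)$ always lies in the tangent space $T_x$ of the stratum through $x$. If $Q_{i-1}\subset W\subset Q_i$, every tangent Lipschitz field $\xi$ on $W$ extends to a tangent field on $Q_i$ with Lipschitz constant at most $C(\operatorname{Lip}\xi+\sup\|\xi\|)$. Here $C$ depends only on the stratification.

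**(F5)** (Whitney, 1934; Glaeser, 1958.) Let $W\subset\mathbb R^N$, and let $\nu:W\to\mathbb R^N$ be $M$-Lipschitz with $|\langle\nu(x),x'-x\rangle|\le M\|x'-x\|^2$ for $x,x'\in W$. Then some $\Psi\in\mathcal C^{1,C_NM}$ satisfies $\Psi=0$ and $\nabla\Psi=\nu$ on $W$.

## 3 SAM and normalized variants

### 3.1 Vanishing radii

The first example shows what any convergence theorem for (2) must assume.

**Example 3.1** (Necessity of $\sum t_k\rho_k^2<\infty$). Let $\{t_k\}$ and $\{\rho_k\}$ be bounded positive sequences with $\sum t_k\rho_k^2=\infty$. There is a semialgebraic $f\in\mathcal C^{1,L}$ on $\mathbb R^3$, with $\sup t_k<2/L$, for which (2) has a bounded nonconvergent run.

The details are in Appendix A.1. For sufficiency we study a scheme that includes both (2) and the inexact gradient method of Khanh et al. (2024).

**Algorithm 1** (Inexact gradient descent at perturbed points).

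*Step 0.* Choose $x^1\in\mathbb R^n$, stepsizes $t_k>0$, radii $\rho_k\ge0$ and errors $\varepsilon_k\ge0$.

*Step 1.* For $k\ge1$, set $x^{k+1}=x^k-t_kg^k$, where $\|g^k-\nabla f(y^k)\|\le\varepsilon_k$ for some $y^k$ with $\|y^k-x^k\|\le\rho_k$.

Put

$$\omega_k:=\rho_k^2+\varepsilon_k+\varepsilon_k^2,\qquad \tau_{ab}:=\sum_{i=a}^{b-1}t_i,\qquad \eta_k:=\sup_{k\le a<b}\frac{\sum_{i=a}^{b-1}t_i\omega_i}{1+\tau_{ab}}.$$

The sequence $\{\eta_k\}$ is nonincreasing, and

$$\eta_k\le\min\Big\{\sup_{i\ge k}\omega_i,\ \sum_{i\ge k}t_i\omega_i\Big\}. \tag{5}$$

**Theorem 3.2.** Let $f\in\mathcal C^{1,L}$, and let $\{x^k\}$ be a run of Algorithm 1 with $\inf_k f(x^k)>-\infty$ and

$$\sum_k t_k=\infty,\qquad \limsup_k t_k<\frac2L,\qquad \sum_k t_k\eta_k<\infty. \tag{6}$$

**(i)** We have $\nabla f(x^k)\to0$.

**(ii)** We have $f(x^k)\to f(\bar x)$ for every accumulation point $\bar x$ of $\{x^k\}$.

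**(iii)** If $f$ is tame at an accumulation point $\bar x$, then $x^k\to\bar x$ and $\sum_k t_k|f(x^k)-f(\bar x)|<\infty$.

The proof is in Appendix C.1. Assertions (i) and (ii) are standard, and the new statement is (iii). Remark D.1 checks that the conditions of Section 1.1 imply (6).

**Corollary 3.3.** Let $\{t_k\}$ be positive and bounded with $\sum t_k=\infty$, and let $\{\rho_k\}$ be positive and nonincreasing. The following are equivalent.

**(i)** $\sum_k t_k\rho_k^2<\infty$.

**(ii)** For every $n$ and every tame $f\in\mathcal C^{1,L}$ on $\mathbb R^n$ with $\limsup t_k<2/L$, every bounded run of (2) converges to a stationary point.

The proof is in Appendix C.2. The next two examples concern *regular* schedules, meaning

$$t_k\to0,\qquad\rho_k\downarrow0,\qquad\rho_k/\rho_{k+1}=1+O(t_k). \tag{7}$$

These include $t_k=k^{-\alpha}$, $\rho_k=k^{-\beta}$ with $0<\alpha\le1$ and $\beta>0$. In both examples the run starts at a sufficiently large index $k_0$.

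**Example 3.4** (Sharpness for SAM itself). Suppose that (7) holds and $\sum t_k\rho_k^2=\infty$. There is a semialgebraic function on $\mathbb R^4$ with Lipschitz gradient for which SAM has a bounded nonconvergent run with $\nabla f(x^k)\ne0$ for all $k$.

**Example 3.5** (The KL property is not enough). Suppose that (7) holds and $\sum t_k\rho_k=\infty$. There is a function with Lipschitz gradient, $\min f=0$ and $\|\nabla f\|^2\ge f$, for which (2) has a bounded nonconvergent run.

The details are in Appendices A.2 and A.3.

### 3.2 Constant radius

**Theorem 3.6.** Let $f\in\mathcal C^{1,L}$ be tame, let $X'$ be a closed ball, and let $0<\bar t<2/L$. There are $C,\bar\rho>0$ with the following property. If a run of (2) stays in $X'$, with $t_k\le\bar t$, $\sum t_k=\infty$ and $\rho_k\le\rho\le\bar\rho$, then some stationary point $x^*\in X'$ satisfies

$$\limsup_{k\to\infty}|f(x^k)-f(x^*)|\le C\rho^2 .$$

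The proof is in Appendix C.3. The order is optimal, since SAM on $f(x)=x^2/2$ with constant stepsize $t$ has the two-cycle $\pm t\rho/(2-t)$.

## 4 Discussion

### 4.1 Conclusion

On tame functions, a perturbation of size $\rho$ in the argument of the gradient affects convergence like an error of size $\rho^2$ in its value. The main step is Proposition B.5: the function values cannot rise by more than $O(\rho^2)$, however many iterations are performed in a given ball.

### 4.2 Limitations

The analysis excludes mini-batch noise and momentum, and its constants are not explicit. For nonmonotone radii we prove only that (6) is sufficient. For KL functions that are not tame, the results of Section 1.1 are not superseded.

## A Counterexamples

### A.1 Proof of Example 3.1

Take

$$f(s,u,v)=\tfrac12(2+s)u^2+\tfrac12(2-s)v^2,$$

multiplied by a compactly supported semialgebraic $\mathcal C^2$ function equal to $1$ near $[-1,1]^3$. A run on $\lambda\mu^{-2}f(\mu\,\cdot)$ corresponds to a run on $f$ with parameters $(\lambda t_k,\mu\rho_k)$. We may therefore assume $t_k\le\min\{1/3,1/L\}$ and $\rho_k\le1/4$.

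Start at the origin and alternate two phases. In the first, use $d^k=\pm(0,1,0)$ with the sign of $u_k$ (either sign if $u_k=0$), until $s_k\le-1/2$. In the second, use $d^k=\pm(0,0,1)$ with the sign of $v_k$, until $s_k\ge1/2$.

Consider a step of the first phase with $|s_k|\le1$ and $|u_k|,|v_k|\le1/4$. With $\lambda_k=t_k(2+s_k)\in[0,1]$, we have

$$|u_{k+1}|=\big|(1-\lambda_k)|u_k|-\lambda_k\rho_k\big|\le\tfrac14,\qquad v_{k+1}^2\le(1-t_k)v_k^2,$$

$$s_{k+1}-s_k=-\tfrac{t_k}2\big[(|u_k|+\rho_k)^2-v_k^2\big].$$

Thus $|s_{k+1}-s_k|\le1/24$, and $s_k+v_k^2/2$ decreases by at least $t_k\rho_k^2/2$. The second phase is symmetric. By induction, $|s_k|\le\frac12+\frac1{24}+\frac1{32}<1$ for all $k$. Every phase ends because $\sum t_k\rho_k^2=\infty$, so $\{s_k\}$ does not converge. ∎

### A.2 Proof of Example 3.4

Use variables $(z,w,v)$, where $z=r(\cos\theta,\sin\theta)\in\mathbb R^2$. Define

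$$a_\pm=M+(r-1)^2\pm\sin\theta-\tfrac14\sin2\theta,\qquad \alpha_\pm=\frac{3\pm2\cos\theta}6,\qquad\beta_\pm=\sqrt{\alpha_\pm^{-2}-1}.$$

Then $\alpha_\pm\ge1/6$, $\beta_\pm>0.66$, and

$$\alpha_+\partial_\theta a_++\alpha_-\partial_\theta a_-=(3-2\cos^2\theta)/6\ge1/6.$$

Fix $M\ge2$ so large that $V:=\alpha_+\nabla\log a_++\alpha_-\nabla\log a_-$ has no zero in $\{|r-1|\le1/2\}$.

Let $\psi$ be a semialgebraic $\mathcal C^2$ function supported in $[-\frac12,\frac12]$, with $\psi(0)=0$ and $\psi'(0)=1$. Set $f=0$ for $w=0$, and

$$f(z,w,v)=a_\pm(z)\,w^2\big[\tfrac12+\beta_\pm(z)\psi(v/w)\big]\qquad\text{for }\pm w>0.$$

Locally on $\{r>0\}$, the gradient is $O(|w|)$ and the second derivatives on $\{w\neq0\}$ are bounded. Multiply $f$ by a semialgebraic $\mathcal C^2$ cutoff with compact support in $\{r>0\}$, equal to $1$ on $\{|r-1|\le\frac35,\ |w|,|v|\le1\}$. The resulting gradient is Lipschitz.

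*The iteration.* Let $k$ be large and $\delta\le1/24$. Suppose that

$$v_k=0,\qquad|r_k-1|<\tfrac12,\qquad0<|w_k|<\delta\rho_k, \tag{8}$$

and let $\pm$ be the sign of $w_k$. Here $\nabla f=a_\pm w\,(\frac w2\nabla\log a_\pm,1,\beta_\pm)$. The perturbed point $y^k$ therefore has $z$-coordinate $z_k'=z_k+O(\rho_k^2)$ and $w$-coordinate $\pm Y_k$, where

$$Y_k=|w_k|+\rho_k\big(\alpha_\pm(z_k)+o(1)\big).$$

At $y^k$ we have $|v/w|\ge\frac45\beta_\pm-o(1)>\frac12$, so $f=\frac12a_\pm w^2$ near $y^k$. Consequently $v_{k+1}=0$ and

$$w_{k+1}=w_k\mp m_k,\qquad z_{k+1}=z_k-\tfrac12m_kY_k\nabla\log a_\pm(z_k'),\qquad m_k:=t_ka_\pm(z'_k)Y_k. \tag{9}$$

*Invariance.* We have $ct_k\rho_k\le m_k\le Ct_k\rho_k$, with $c,C>0$ independent of $\delta$. Choose $K>0$ with $\rho_k/\rho_{k+1}\le1+Kt_k$, and take $\delta\le c/(2K)$. Then $\kappa_k:=|w_k|/\rho_k$ satisfies

$$\kappa_{k+1}\le\max\{\kappa_k-ct_k/2,\ 2Ct_k\}<\delta. \tag{10}$$

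The $z$-steps are small. When $|r_k-1|\ge1/4$, their radial component points towards $r=1$ and is at least a fixed fraction of their length. Hence (8) persists as long as $w_{k+1}\ne0$.

On the region (8) of $\{v=0\}$, each step is a smooth map with Jacobian $I+O(t_k)$, so preimages of null sets are null. Thus (8) holds for all $k\ge k_0$ from almost every initial point in that region. Since $\sum t_k=\infty$, (10) also gives $\kappa_k\to0$.

*Nonconvergence.* Let $S_\pm(l)$ be the sum of $\rho_km_k$ over those $k\le l$ with $\pm w_k>0$. Then $S_++S_-\to\infty$. The difference $S_+-S_-=\sum_{k\le l}\rho_k(w_k-w_{k+1})$ is bounded, by summation by parts. If $z_k\to z^*$, then (9) gives

$$z_{l+1}-z_{k_0}=-\tfrac12S_+(l)\big(V(z^*)+o(1)\big).$$

The right side is unbounded, which is a contradiction. ∎

### A.3 Proof of Example 3.5

Take a smooth $\chi$ supported in $(1,2)$, with $|\chi|,|\chi'|\le1/2$ and $\chi(3/2)>0$. Put

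$$f(s,u)=u^2+\sum_{m\ge0}4^{-m}\chi(2^m|u|)\sin(2^ms).$$

The summands have disjoint supports and uniformly bounded second derivatives, so $\nabla f$ is Lipschitz. Also $u^2/2\le f\le3u^2/2$ and $|\partial_uf-2u|\le|u|/2$. Hence $\|\nabla f\|^2\ge f$.

Suppose $|u_k|<\delta\rho_k$ with $\delta\le1/2$. Choose $m$ with $10\le2^m\rho_k<20$. Let $y^k=(s',\pm\frac322^{-m})$, with the sign of $u_k$, where $|s'-s_k|\le\pi2^{-m}$ and $\cos(2^ms')$ equals $1$ or $-1$ as we wish. Then $\|y^k-x^k\|\le\rho_k$. A third variable, on which $f$ does not depend, lets us make this an equality.

The $u$-step is opposite in sign to the $u$-coordinate of $y^k$ and has length comparable to $t_k\rho_k$. For small $\delta$, the bound $|u_k|<\delta\rho_k$ therefore persists as in (10). The $s$-step has length comparable to $t_k\rho_k$, and its sign is free. Since $\sum t_k\rho_k=\infty$, we can keep $\{s_k\}$ bounded while it crosses $[0,1]$ infinitely often. ∎

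## B Auxiliary Results for Convergence Analysis

Let $f\in\mathcal C^{1,L}$ be definable on a closed ball $X$ with center $\bar x$. Let $X'$ be the concentric ball of half the radius. Put $Q=X\times[-1,1]$, and identify $X$ with $X\times\{0\}$.

All stratifications below are Lipschitz stratifications of $Q$ compatible with $X$ and $\{\bar x\}$. Tangent fields then vanish at $\bar x$, so their supremum is controlled by their Lipschitz constant. By repeated use of (F4), a tangent Lipschitz field on $W$, where $Q_{i-1}\subset W\subset Q_i$ and $i\ge1$, extends to $Q$ with its Lipschitz constant multiplied by at most $C$.

On $X$, tangent fields take values in $\mathbb R^n$, and we write $\xi f:=\langle\xi,\nabla f\rangle$. We denote the orthogonal projection onto $T_x$ by $P_x$. The constants $c,C>0$ may change from line to line. They depend only on $f$, $X$, the geometric choices made below, and a bound $\bar t<2/L$ on the stepsizes.

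### B.1 Tangent fields

A *test function* is a function on $\mathbb R^{n+1}$ whose gradient is Lipschitz and is tangent on $Q$. Functions with tangent gradients were studied by Drusvyatskiy and Larsson (2015). We need the following quantitative version. Its part (i) is a standard property of Lipschitz stratifications.

**Lemma B.1.** Let $j\ge1$, $w\in Q_j\setminus Q_{j-1}$ and $d=\operatorname{dist}(w,Q_{j-1})$.

**(i)** For $w'\in Q_j\setminus Q_{j-1}$, we have $\|P_w-P_{w'}\|\le C\|w-w'\|/d$.

**(ii)** For $e\in T_w$ with $\|e\|\le d$, there is a test function $\Theta$ with $\nabla\Theta(w)=e$ and $\operatorname{Lip}\nabla\Theta\le C$.

*Proof.* For a unit vector $e\in T_w$, the field equal to $de$ at $w$ and to $0$ on $Q_{j-1}$ is $1$-Lipschitz. Its extension shows that $\operatorname{dist}(e,T_{w'})\le C\|w-w'\|/d$. The two spaces have equal dimension, so (i) follows.

For (ii), start with $\Theta(x)=\langle e,x-w\rangle\chi(\|x-w\|/d)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. Its gradient is $C$-Lipschitz and is tangent on $Q_{j-1}\cup\{w\}$. Partition each $Q_i\setminus Q_{i-1}$, $i\ge j$, as in (F2). We correct $\Theta$ on one piece at a time, in order of increasing $i$.

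Suppose $\nabla\Theta$ is tangent on a set $W\ni w$ with $Q_{i-1}\subset W\subset Q_i$. Let $H$ be the next piece, and put $\nu(x)=(I-P_x)\nabla\Theta(x)$ on $Q_i$. Then $\nu=0$ on $W$.

Let $\xi$ be a tangent extension of $\nabla\Theta|_{Q_{i-1}}$, and put $\zeta=\nabla\Theta-\xi$. The field $\zeta$ is $C$-Lipschitz, and

$$\nu(x)=(I-P_x)\zeta(x),\qquad\|\zeta(x)\|\le C\operatorname{dist}(x,Q_{i-1}).$$

Together with (i), this shows that $\nu$ is $C$-Lipschitz on $Q_i$.

We claim that $|\langle\nu(x),x'-x\rangle|\le C\|x'-x\|^2$ on $W\cup H$. If either point is in $W$, then $\|\nu(x)\|\le C\|x-x'\|$ and the claim holds. Otherwise join the points by a curve $z(\cdot)$ in $H$ as in (F2). Since $\nu(z)\perp\dot z$ almost everywhere,

$$|\langle\nu(x),x'-x\rangle|=\Big|\int\langle\nu(x)-\nu(z),\dot z\rangle\Big|\le C\|x'-x\|^2.$$

Take $\Psi$ from (F5) on $W\cup H$. The gradient of $\Theta-\Psi$ agrees with $\nabla\Theta$ on $W$ and is tangent on $W\cup H$. The number of pieces is fixed, so (ii) follows. ∎

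Estimates of the next kind go back to Parusiński (1994). We derive this one from (F4).

**Lemma B.2.** Let $S\subset X$ be a noncompact definable $\mathcal C^1$ submanifold, and let $\phi:S\to\mathbb R$ be bounded, definable and $\mathcal C^1$. There is a finite family of definable sets, including $S$, such that for every compatible stratification and every tangent $1$-Lipschitz field $\xi$ on $Q$,

$$|D\phi(x)\xi(x)|\le C|\phi(x)|\qquad(x\in S).$$

*Proof.* First let $G:S\to[-1,1]$ be definable and Lipschitz, and suppose its graph is a union of strata. Take $\mathcal C^1$ curves $(z(s),0)$ and $(z_1(s),G(z_1(s)))$ in the strata through $(x,0)$ and $(x,G(x))$, with initial velocities given by $\xi$. These velocities differ by at most $|G(x)|$. Hence $\|z_1(s)-z(s)\|$ and $|G(z_1(s))-G(x)|$ are both at most $|G(x)||s|+o(s)$, and

$$|G(z(s))-G(x)|\le(1+\operatorname{Lip}G)|G(x)||s|+o(s). \tag{11}$$

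Now put $d(x)=\operatorname{dist}(x,\bar S\setminus S)>0$. The Lipschitz constant of $\phi$ on the compact set $\{x\in S:d(x)\ge r\}$ is finite and definable in $r$. By (F1) it is at most $Cr^{-m}$ for some integer $m\ge1$. It follows that both $\phi d^m$ and $d^m$ are Lipschitz on $S$. Apply (11) to constant multiples of these two functions and take the quotient. ∎

### B.2 A filtration adapted to the objective

We construct compact definable sets $X=A_n\supset\dots\supset A_0\ni\bar x$ with $\dim A_j\le j$, and stratifications $\Sigma^n,\dots,\Sigma^1$. Suppose $A_j$ is given and $j\ge1$.

1. By (F2) and cell decomposition, $A_j$ is a union of a set of dimension less than $j$ and finitely many disjoint *sheets*. A sheet $S$ is a definable $\mathcal C^2$ graph with bounded derivative over an open set $U\subset\mathbb R^j$, such that $f|_S$ is $\mathcal C^2$. Let $\pi:\mathbb R^{n+1}\to\mathbb R^j$ be the corresponding orthogonal projection. Let $p$ be the Riemannian gradient of $f|_S$.

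2. Choose $\Sigma^j$ compatible with the sets given by Lemma B.2 for all components of $p$ on all these sheets. If $j<n$, make it compatible with the strata of $\Sigma^{j+1}$. If $j=n$, make it compatible with the sets given by Lemma B.2 for $f-f(\bar x)$ on $\operatorname{int}X$. At level $j$, the symbols $Q_i$, $T_x$, $P_x$ refer to $\Sigma^j$.

3. For each sheet, put $Z=\partial U\cup\pi(Q_{j-1})$ and
$$R(w)=\operatorname{dist}(\pi w,Z)\le\operatorname{dist}(w,Q_{j-1}),\qquad h(w)=R(w)\|p(w)\|.$$
Regard $R$ and $h$ also as functions on $U$. Choose a compact definable $Z'\supset Z$ of dimension less than $j$ such that, on each component of $U\setminus Z'$, both functions are $\mathcal C^2$ and $\langle\nabla h,\nabla R\rangle$ has constant sign, possibly zero.

4. Let $A_{j-1}$ be the union of $\{\bar x\}$, the closure of $A_j\setminus\bigcup S$, and the sets $\bar S\cap\pi^{-1}(Z')$.

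Every $w\in A_j\setminus A_{j-1}$ lies on a sheet and has $R(w)>0$. At points of a sheet $S$ where $R>0$, the space $T_w$ is the tangent space of $S$.

Let $\mathcal V_j$ be the set of $1$-Lipschitz fields on $Q$ tangent to $\Sigma^j$. Define pseudometrics on $X$ by

$$\sigma_j(x,x')=|f(x)-f(x')|+\sup_{\xi\in\mathcal V_j}|\xi f(x)-\xi f(x')|,\qquad\sigma_0:=\sigma_1.$$

The stratifications refine one another, so $\sigma_{j-1}\le\sigma_j$. For $\xi\in\mathcal V_j$, Lemma B.2 gives

$$|\xi f|\le C|f-f(\bar x)|\ \text{ on }X,\qquad\|Dp\,\xi\|\le C\|p\|\ \text{ on the sheets of }A_j. \tag{12}$$

**Proposition B.3.** Let $1\le j\le n$, let $S$ be a sheet of $A_j$, and let $w\in S\setminus A_{j-1}$. Write $\gamma=\|p(w)\|$.

**(i)** For $x,x'\in X$, we have $\sigma_j(x,x')\le C\|x-x'\|\big(\|\nabla f(x)\|+\|x-x'\|\big)$.

**(ii)** If $w'=w+v\in S$ and $\|v\|\le R(w)/2$, then $\sigma_j(w,w')\le C\gamma\|v\|$ and

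$$\|v-P_wv\|\le\frac{C\|v\|^2}{R(w)},\qquad|f(w')-f(w)-\langle p(w),v\rangle|\le\frac{C\gamma\|v\|^2}{R(w)}.$$

**(iii)** We have $\sigma_j(w,A_{j-1})\le Ch(w)$.

**(iv)** If $h(w)>0$ and $\sigma_j(x,w),\sigma_j(x',w)\le ch(w)$, then $\gamma\|x-x'\|\le C\sigma_j(x,x')$ and $\gamma\le C\|\nabla f(x)\|$.

**(v)** There are a finite set $\mathcal K\supset f(A_0)$ and $q\in(0,1)$ such that $\|p\|\ge c\operatorname{dist}(f,\mathcal K)^q$ on all sheets of all levels, and $\|\nabla f\|\ge c\operatorname{dist}(f,\mathcal K)^q$ on $X$.

*Proof.* On $S$ we have $\xi f=\langle\xi,p\rangle$ for $\xi\in\mathcal V_j$. Along a $\mathcal C^1$ curve $z$ in $S$, the symmetry of the Riemannian Hessian gives, almost everywhere,

$$\frac d{ds}\xi f(z)=\Big\langle\frac d{ds}\xi(z),p\Big\rangle+\langle\dot z,Dp\,\xi\rangle.$$

By (12), the endpoints $z_0,z_1$ of the curve satisfy

$$\sigma_j(z_0,z_1)\le C\int\|p(z)\|\,\|\dot z\|. \tag{13}$$

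(i) The sheets of $A_n$ are open and have full measure in $X$, and $p=\nabla f$ on them. For $\xi\in\mathcal V_n$, the Lipschitz function $\xi f$ thus satisfies $\|\nabla(\xi f)\|\le C\|\nabla f\|$ almost everywhere. Since $X$ is convex and $\nabla f$ is Lipschitz, (i) holds for $\sigma_n$, and hence for $\sigma_j$.

(ii) The segment $[\pi w,\pi w']$ lies in $U$, at distance at least $R(w)/2$ from $Z$. Lift it to a curve $z:[0,1]\to S$ with $\|\dot z\|\le C\|v\|$. Lemma B.1(ii) and (12) give $\|Dp\|\le C\|p\|/R(w)$ along $z$. By Gronwall's inequality,

$$\|p(z)-p(w)\|\le C\gamma\|v\|/R(w).$$

The three estimates now follow from (13), Lemma B.1(i), and the identities

$$v-P_wv=\int(P_z-P_w)\dot z,\qquad f(w')-f(w)=\int\langle p(z),\dot z\rangle.$$

(iii) We first prove the estimate with a logarithmic loss. In the component of $U\setminus Z'$ containing $\pi w$, follow the flow of $\nabla R$ or of $-\nabla R$, choosing the sign so that $h$ does not increase. Since $\|\nabla R\|=1$, the bounded function $R$ changes at unit speed. The flow line therefore tends to a point of $Z'$ in finite time. Its lift to $S$ has bounded speed and tends to a point of $A_{j-1}$. By (13) and the continuity of $\sigma_j$,

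$$\sigma_j(w,A_{j-1})\le C\int_0^{\sup R}\min\Big\{\sup\|p\|,\frac{h(w)}r\Big\}dr\le Ch(w)\log\Big(e+\frac1{h(w)}\Big). \tag{14}$$

The right side is read as $0$ if $h(w)=0$.

To remove the logarithm, we compare $\sigma_j$ with a definable function. For $x\in X$, put $x_{n+1}=x$, and let $x_{i-1}$ be a definably chosen nearest point of $Q_{i-1}$ to $x_i$, for $i=n+1,\dots,1$. Let $F$ be the union of these chains for $x$ and $x'$. For every $z\in F\cap Q_i$ with $i\geq 1$, the set $F$ contains a nearest point $z^*$ of $Q_{i-1}$ to $z$.

Every tangent $1$-Lipschitz field $\zeta$ on $F$ extends to a tangent $C$-Lipschitz field on $Q$. To see this, start with the zero field on $Q_0$. Suppose $\xi$ is tangent and $C$-Lipschitz on $Q_{i-1}$ and agrees with $\zeta$ on $F\cap Q_{i-1}$. For $z\in F\cap Q_i$ and $y\in Q_{i-1}$,

$$\|\zeta(z)-\xi(y)\|\le\|z-z^*\|+C\|z^*-y\|\le(1+2C)\|z-y\|.$$

So (F4) extends the combined field from $Q_{i-1}\cup(F\cap Q_i)$ to $Q_i$.

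Define $\tilde\sigma(x,x')$ in the same way as $\sigma_j(x,x')$, but with the supremum taken over tangent $1$-Lipschitz fields on $F$. Then $\sigma_j\le\tilde\sigma\le C\sigma_j$. Since $F$ has at most $2n+4$ points, $\tilde\sigma$ is definable. Hence so is

$$\phi(s)=\sup\{\tilde\sigma(w,A_{j-1}):w\in S\setminus A_{j-1},\ h(w)\le s\},\qquad\sup\emptyset:=0.$$

By (14), $\phi(s)\le Cs\log(e+1/s)$. If $\phi$ does not vanish near $0$, its exponent in (F1) must therefore be at least $1$. Thus $\phi(s)\le Cs$ for small $s$, and (14) covers the remaining values.

(iv) Write $R=R(w)$ and $h=h(w)$. Take $\Theta$ from Lemma B.1 with $\nabla\Theta(w)=Rp(w)/\gamma$, and put

$$\xi_0=\big(1-\|\cdot-w\|/R\big)_+\nabla\Theta.$$

This field is tangent and $C$-Lipschitz, with $\|\xi_0\|\le CR$ and $\xi_0f(w)=h$. For small $c$, both $\xi_0f(x)$ and $\xi_0f(x')$ are at least $h/2$. Hence $x$ and $x'$ lie within distance $R$ of $w$, and $\gamma\le C\|\nabla f(x)\|$.

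The field $\xi=R^{-1}\|\cdot-x'\|\,\xi_0$ is also tangent and $C$-Lipschitz. It satisfies $\xi f(x')=0$ and $\xi f(x)\ge\gamma\|x-x'\|/2$. This proves (iv).

(v) Apply (F3) to $f$ in the graph coordinates of every sheet, for each $b\in f(X)$. Finitely many of the resulting intervals, taken of radius at most $1$, cover $f(X)$. Let $\mathcal K$ consist of their centers and of $f(A_0)$, and let $q$ be the largest exponent. The estimate on $X$ follows because the sheets of $A_n$ are dense. ∎

### B.3 Descent over an arbitrary number of steps

Consider a run of Algorithm 1 with $t_k\le\bar t<2/L$. Put

$$f_k=f(x^k),\qquad E_k=t_k\big(\|\nabla f(x^k)\|^2+\omega_k\big).$$

**Lemma B.4.** For every $f\in\mathcal C^{1,L}$ and every $k$,

$$cE_k\le f_k-f_{k+1}+Ct_k\omega_k, \tag{15}$$

$$\|x^{k+1}-x^k\|\big(\|\nabla f(x^k)\|+\|x^{k+1}-x^k\|\big)\le CE_k. \tag{16}$$

In the setting of Section B.2, if $x^k\in X'$ and $\Theta$ is a test function for $\Sigma^n$ with $1$-Lipschitz gradient $\xi$, then

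$$|\Theta(x^{k+1})-\Theta(x^k)+t_k\,\xi f(x^k)|\le CE_k. \tag{17}$$

*Proof.* The vector $e^k=g^k-\nabla f(x^k)$ satisfies $\|e^k\|^2\le(L\rho_k+\varepsilon_k)^2\le C\omega_k$. This gives (16). The descent lemma gives

$$f_{k+1}\le f_k-t_k\Big(1-\frac{Lt_k}2\Big)\|\nabla f(x^k)\|^2-t_k(1-Lt_k)\langle\nabla f(x^k),e^k\rangle+\frac{Lt_k^2}2\|e^k\|^2,$$

and (15) follows by Young's inequality.

By Taylor's formula and (16), the left side of (17) is at most $CE_k+t_k|J|$, where

$$J=\langle\xi(x^k),\nabla f(y^k)-\nabla f(x^k)\rangle.$$

If $y^k\in X$, Proposition B.3(i) yields

$$|J|\le|\xi f(y^k)-\xi f(x^k)|+\rho_k\|\nabla f(y^k)\|\le C\rho_k\big(\|\nabla f(x^k)\|+\rho_k\big).$$

If $y^k\notin X$, then $\rho_k\ge c$, so $|J|\le C\rho_k\le C\rho_k^2$. In both cases $t_k|J|\le CE_k$. ∎

Summing (15) gives an error proportional to the elapsed time. The next result removes that dependence.

**Proposition B.5.** Let $k<l$, let $x^k,\dots,x^l\in X'$, and let $\eta>0$ satisfy $\eta\ge\eta_k$. With $m=\min_{k\le i<l}\operatorname{dist}(f_i,\mathcal K)$, we have

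$$f_l+c\,(m-C\eta)_+^{2q}\,\tau_{kl}\le f_k+C\eta. \tag{18}$$

*Proof.* All indices lie in $[k,l]$. By (15),

$$c\sum_{i=a}^{b-1}E_i\le f_a-f_b+C\eta(1+\tau_{ab}). \tag{19}$$

We will choose constants $\Lambda$ and $1=B_n<B_{n-1}<\dots<B_0$, in this order. Call an index $i$ *$j$-close* if

$$\|\nabla f(x^i)\|^2\le\Lambda\eta\quad\text{and}\quad\sigma_j(x^i,A_j)\le B_j\eta.$$

Put

$$D_j(a,b)=\sigma_j(x^a,x^b)+(m-B_j\eta)_+^{2q}\tau_{ab}.$$

This quantity is subadditive over consecutive blocks, and $D_{j-1}\le D_j$. By (16) and Proposition B.3(i),(v), we have $D_j(i,i+1)\le CE_i$. We study the inequality

$$f_b+cD_j(a,b)\le f_a+C\eta, \tag{20}$$

and prove the following statement by downward induction on $j$.

> $(H_j)$: There are $c,C>0$ such that (20) holds whenever $[a,b)$ contains no $j$-close index.

A single step from a $j$-close index $i$ also satisfies (20). Indeed, $t_i\omega_i\le(1+\bar t)\eta$, so $E_i\le C\eta$ and $|f_{i+1}-f_i|\le D_j(i,i+1)\le C\eta$.

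**Step 1: proof of $(H_n)$.** Since $A_n=X$, every $i\in[a,b)$ has $\|\nabla f(x^i)\|^2>\Lambda\eta$. Thus $\eta\tau_{ab}\le\Lambda^{-1}\sum E_i$. For large $\Lambda$ this term is absorbed into the left side of (19), and (20) follows.

**Step 2: returns to a sheet.** Fix $j\ge1$ and $B_j$. Let $i\le i'$ be $j$-close. Suppose that $w,w'\notin A_{j-1}$ lie on the same sheet of $A_j$, with

$$\sigma_j(x^i,w)\le B_j\eta,\qquad\sigma_j(x^{i'},w')\le B_j\eta.$$

We claim that there is $\delta>0$ such that (20) holds on $[i,i']$ provided

$$\eta,\quad\sigma_j(w',w),\quad\max_{i\le s\le i'}\sigma_j(x^s,w)\quad\text{are all at most }\delta h(w). \tag{21}$$

Write $p,R,h$ for the values at $w$. Put $\gamma=\|p\|$, $v=w'-w$ and $\tau=\tau_{ii'}$. The constants in $O(\cdot)$ below may depend on $\Lambda$ and $B_j$, but not on $\delta$.

For small $\delta$, Proposition B.3(iv) shows that $x^i$, $x^{i'}$ and $w'$ lie within $O(\delta R)$ of $w$, and that

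$$\gamma\|x^i-w\|+\gamma\|x^{i'}-w'\|+\gamma^2=O(\eta). \tag{22}$$

For a unit vector $e\in T_w$, take the test function for $\Sigma^j$ from Lemma B.1 with $\nabla\Theta(w)=Re$. Let $\xi=\nabla\Theta$. By (21) and (19),

$$\xi f(x^s)=R\langle e,p\rangle+O(\delta h)\quad(i\le s\le i'),\qquad\sum_{s=i}^{i'-1}E_s=O\big(\delta h(1+\tau)\big).$$

Also $\nabla\Theta=Re+O(\delta R)$ on the segment $[x^i,x^{i'}]$. Summing (17) therefore gives

$$R\langle e,x^{i'}-x^i+\tau p\rangle=O\big(\delta R\|x^{i'}-x^i\|+\delta h(1+\tau)\big).$$

Multiply by $\gamma/R$, and use $h=\gamma R$ and (22). Since $e$ is arbitrary,

$$\gamma\|P_wv+\tau p\|=O(\delta\gamma\|v\|+\delta\gamma^2\tau+\eta).$$

Proposition B.3(ii) gives $\|v-P_wv\|=O(\delta\|v\|)$. Using $\|v\|\le\|v+\tau p\|+\gamma\tau$ and absorbing, we obtain for small $\delta$

$$\gamma\|v+\tau p\|=O(\delta\gamma^2\tau+\eta).$$

The other two estimates of Proposition B.3(ii) now yield

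$$f_{i'}-f_i=-\gamma^2\tau+O(\delta\gamma^2\tau+\eta),\qquad\sigma_j(x^i,x^{i'})=O(\gamma^2\tau+\eta).$$

If $i<i'$, then $\operatorname{dist}(f(w),\mathcal K)\ge m-B_j\eta$, so $(m-B_j\eta)_+^{2q}=O(\gamma^2)$ by Proposition B.3(v). Fixing $\delta$ small proves the claim.

**Step 3: $(H_j)$ implies $(H_{j-1})$.** Let $M\ge1$, to be fixed below. Suppose $[a,b)$ contains no $(j-1)$-close index, and assume first that

$$D_j(a,i)\le M\eta\qquad(a\le i<b). \tag{23}$$

For each $j$-close $i\in[a,b)$, choose $w_i\in A_j$ with $\sigma_j(x^i,w_i)\le B_j\eta$. Since $i$ is not $(j-1)$-close and $\sigma_j\ge\sigma_{j-1}$,

$$\sigma_j(w_i,A_{j-1})\ge(B_{j-1}-B_j)\eta.$$

So $w_i\notin A_{j-1}$, and it lies on a sheet $S_i$. Proposition B.3(iii) gives $h(w_i)\ge c(B_{j-1}-B_j)\eta$. Take $B_{j-1}$ so large, depending on $M$, that this implies $\delta h(w_i)\ge2(M+B_j)\eta$. By (23), condition (21) then holds for any two $j$-close indices $i\le i'$ in $[a,b)$ with $S_i=S_{i'}$.

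Split $[a,b]$ as follows. Go to the first $j$-close index $i<b$, then to the last $j$-close index $i'<b$ with $S_{i'}=S_i$, then to $i'+1$, and repeat. When no such index remains, go to $b$.

No sheet is used twice. If $A_j$ has $N$ sheets, there are thus at most $3N+1$ blocks. Each satisfies (20), by $(H_j)$, by Step 2, or by the single-step estimate. Adding these inequalities gives

$$f_b+c'D_j(a,b)\le f_a+C'\eta, \tag{24}$$

where $c'$ and $C'$ do not depend on $M$ or $B_{j-1}$. Now fix $M=\max\{1,2C'/c'\}$, and then fix $B_{j-1}$.

To remove (23), cut $[a,b]$ at the first index $i$ with $D_j(a,i)>M\eta$, restart from $i$, and continue. Every piece satisfies (23), and hence (24). On each piece except possibly the last, $C'\eta\le\frac{c'}2D_j$, so the error is absorbed. Summing gives

$$f_b+\tfrac{c'}2D_j(a,b)\le f_a+C'\eta.$$

Since $D_{j-1}\le D_j$, this proves $(H_{j-1})$.

**Step 4: conclusion.** If $[k,l)$ has no $0$-close index, then $(H_0)$ gives (18). Otherwise $m\le B_0\eta$, because $f(A_0)\subset\mathcal K$. Split $[k,l]$ as in Step 3, using the finitely many points of $A_0$ in place of the sheets. A block joining two indices close to the same point has $D_0\le2B_0\eta$, so it satisfies (20). The other blocks satisfy (20) by $(H_0)$ or the single-step estimate. Their number is bounded, and adding the inequalities proves (18). ∎

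## C Proof of Convergence Results

### C.1 Proof of Theorem 3.2

After dropping finitely many indices, we have $t_k\le\bar t<2/L$. Choose $k_1<k_2<\cdots$ with $1\le\tau_{k_sk_{s+1}}\le1+\bar t$. Since $\{\eta_k\}$ is nonincreasing,

$$\sum_{i=k_{s+1}}^{k_{s+2}-1}t_i\omega_i\le(2+\bar t)\eta_{k_{s+1}}\le(2+\bar t)\sum_{i=k_s}^{k_{s+1}-1}t_i\eta_i.$$

Hence $\sum t_k\omega_k<\infty$. By (15), the sequence $f_k+C\sum_{i\ge k}t_i\omega_i$ is nonincreasing and $\sum E_k<\infty$. So $\{f_k\}$ converges, which gives (ii).

By (16), $x^{k+1}-x^k\to0$ and

$$\big|\|\nabla f(x^{k+1})\|^2-\|\nabla f(x^k)\|^2\big|\le CE_k.$$

Thus $\|\nabla f(x^k)\|$ converges. Its limit is $0$ because $\sum t_k=\infty$ and $\sum E_k<\infty$. This proves (i).

For (iii), assume $f(\bar x)=0$, and apply Appendix B to a ball $X$ centered at $\bar x$. Since $f_i\to0\in\mathcal K$, we have $\operatorname{dist}(f_i,\mathcal K)=|f_i|$ for large $i$.

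*Summability of the function values.* We claim that, for large $k$ and $x^k,\dots,x^l\in X'$,

$$\sum_{i=k}^lt_i|f_i|\le C\Big(\mu_k^{2-2q}+\mu_k+\sum_{i\ge k}t_i\eta_i\Big),\qquad\mu_k:=\sup_{i\ge k}|f_i|. \tag{25}$$

Let $C_0$ be the constant $C$ in (18). The indices with $|f_i|\le8C_0\eta_i$ are covered by the last term. Divide the other indices into classes according to the sign of $f_i$ and the number $a=2^{-s}\mu_k$, $s=0,1,\dots$, for which $a/2<|f_i|\le a$.

Let $i_0$ and $i_1$ be the first and last indices of a class. Put $\eta=a/(8C_0)\ge\eta_{i_0}$. For $i_0\le i\le i_1$, Proposition B.5 gives

$$f_{i_1}-a/8\le f_i\le f_{i_0}+a/8.$$

Thus $|f_i|\ge3a/8$ on the whole block. Applying the proposition to $[i_0,i_1]$ gives $c(a/4)^{2q}\tau_{i_0i_1}\le a$. The class therefore contributes at most

$$a(\tau_{i_0i_1}+\bar t)\le C(a^{2-2q}+a).$$

Summing over the classes proves (25).

*Convergence.* Let $\Theta$ be a test function for $\Sigma^n$. By (17) and (12), on any block in $X'$,

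$$\sum_{i=k}^{l-1}|\Theta(x^{i+1})-\Theta(x^i)|\le C\operatorname{Lip}(\nabla\Theta)\sum_{i=k}^{l-1}\big(t_i|f_i|+E_i\big). \tag{26}$$

By (25), the right side tends to $0$ as $k\to\infty$, uniformly in $l$.

Suppose $x^k\not\to\bar x$. The steps tend to zero and $\bar x$ is an accumulation point. So for some $r>0$ there are blocks $[k_\nu,l_\nu]$ of iterates in $X'$ with

$$k_\nu\to\infty,\qquad x^{k_\nu}\to\bar x,\qquad\|x^{l_\nu}-\bar x\|\ge r.$$

Along a subsequence, the polygonal lines through these blocks converge in the Hausdorff metric. The limit $\Gamma$ is compact and connected, and it has more than one point. By (26), every test function for $\Sigma^n$ is constant on $\Gamma$.

Let $j$ be minimal with $\Gamma\subset Q_j$, for the stratification $\Sigma^n$. Since $Q_0$ is finite, $j\ge1$. Pick $w\in\Gamma\setminus Q_{j-1}$. By Lemma B.1, there are $j$ test functions whose gradients at $w$ form a basis of $T_w$. They are local coordinates on the manifold $Q_j\setminus Q_{j-1}$ near $w$, and they are constant on $\Gamma$. Hence $w$ is isolated in $\Gamma$, which contradicts connectedness.

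Therefore $x^k\to\bar x$. Letting $l\to\infty$ in (25) completes the proof. ∎

### C.2 Proof of Corollary 3.3

Scheme (2) is Algorithm 1 with $\varepsilon_k=0$. For nonincreasing radii, (5) gives $\eta_k\le\rho_k^2$. So (i) implies (ii) by Theorem 3.2. Example 3.1 gives the converse. ∎

### C.3 Proof of Theorem 3.6

By compactness, $f$ is definable on the ball $X$ obtained by doubling $X'$. Proposition B.5 applies to every block with $\eta=\rho^2$. It first gives

$$\limsup f_k\le\liminf f_k+C\rho^2.$$

Next let $l\to\infty$ in (18). Since $\tau_{kl}\to\infty$ and $f$ is bounded on $X'$, we obtain $\inf_{i\ge k}\operatorname{dist}(f_i,\mathcal K)\le C\rho^2$ for every $k$. The set $\mathcal K$ is finite, so some $b\in\mathcal K$ satisfies $\limsup|f_k-b|\le2C\rho^2$.

By (19), we also have $\liminf\|\nabla f(x^k)\|\le C\rho$. Hence

$$\min_{X'}\big(\|\nabla f\|+|f-b|\big)\le C(\rho+\rho^2).$$

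As $b$ ranges over $\mathcal K$, the left side takes finitely many values. For small $\bar\rho$ it must therefore be zero. Thus $b=f(x^*)$ for a stationary point $x^*\in X'$. ∎

## D Additional Remarks

**Remark D.1** (Comparison with the earlier conditions). Consider the setting of Khanh et al. (2024, Theorem 3.3), where $\rho_k=0$ and $\{\varepsilon_k\}$ is bounded. Put $u_k=\sum_{i\ge k}t_i\varepsilon_i$. Then $\eta_k\le Cu_k$ by (5). The concavity of $\varphi$ gives $u\varphi'(u)\le\varphi(u)\le1$ for small $u$. Hence $u_k\le1/\varphi'(u_k)$ for large $k$, and the first condition in (3) implies $\sum t_k\eta_k<\infty$.

For scheme (2), put $u_k=\sum_{i\ge k}t_i\rho_i^2$. Under (4), we have $\eta_k\le u_k\le u_k^\mu$ for large $k$, so again $\sum t_k\eta_k<\infty$. The power schedules in Table 1 show that (6) is strictly weaker than both conditions for scheme (2).
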